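# Low Degrees Do Little Harm: Sharp Analysis of Scalable Spectral Clustering with Cosine Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2021) studied the eigenspace error made by a scalable spectral clustering algorithm for cosine similarity and stated a bound of order $n^{-1/2}$ for $n$ data points. That bound and its Davis–Kahan refinement are informative only if every point has a large degree. We remove this requirement. For arbitrary data with nonnegative similarities, we show that the error is $O(1/N)$, where $N$ is the effective size of the smallest cluster. The constant depends only on the eigengap $\delta$ and on the diversity $\kappa$ of the data. For separated clusters of comparable sizes, lying in cones of any fixed angle below $\pi/2$, the error is therefore $O(1/n)$, even when the discarded matrix does not tend to zero. The rate is optimal, and the best constant grows like $\delta^{-2\kappa+O(1)}$ as $\delta\to0$. It is only linear in $\kappa$ when the leading eigenvalues are close to one and $N$ is large.

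**Keywords.** spectral clustering, cosine similarity, perturbation analysis, eigenvector delocalization

## 1. Introduction

Spectral clustering [1,2] partitions $n$ objects using the eigenvectors of a similarity graph. Given a weight matrix $W$ with degree matrix $D=\operatorname{diag}(W\mathbf 1)$, the Ng–Jordan–Weiss (NJW) method [2] computes the top $k$ eigenvectors of
$$\widetilde W=D^{-1/2}WD^{-1/2},$$
normalizes the rows of the resulting $n\times k$ matrix, and groups them by $k$-means.

Forming $W$ is expensive for large $n$, and many approximations based on sampling have been proposed, for example [3,4]. For cosine similarity, Chen [5] instead replaced the eigendecomposition by a singular value decomposition (SVD) of the rescaled data matrix, at the price of dropping a diagonal term. He analyzed the resulting error in [6], and a memory-efficient version of the algorithm appeared in [7].

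The analysis in [6] treats the dropped term as a small perturbation, which requires all degrees to be large. Related conditions are common in the theory of normalized spectral clustering. For instance, the consistency results in [8,9] assume similarities bounded away from zero. In this paper we bound the error at the optimal rate with no lower bound on the degrees. The main step is a bound on the absolute row sums of a spectral projector that depends neither on $n$ nor on the dimension.

## 2. A Review of the Scalable Algorithm and Its Error Bounds

Let $X\in\mathbb R^{n\times d}$ have unit rows $x_1^T,\dots,x_n^T$, and put $K=XX^T$ and $W=K-I$. We assume throughout that $K$ has nonnegative entries and that the degrees $d_i=\sum_{j\ne i}K_{ij}$ are nonzero. Then
$$\widetilde W=A-D^{-1},\qquad A=\widetilde X\widetilde X^T,\qquad \widetilde X=D^{-1/2}X .$$
The NJW method uses a matrix $\widetilde U_k$ of top $k$ orthonormal eigenvectors of $\widetilde W$, with ties broken arbitrarily. The scalable algorithm [5] uses the top $k$ eigenvectors $\widehat U_k$ of $A$, obtained from the SVD of $\widetilde X$. It may first discard some points as outliers. As in [6], all matrices refer to the retained data, and we do not require that any point be discarded.

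Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A$, and suppose that $k<n$ and $\delta_k=\lambda_k-\lambda_{k+1}>0$. The error is the Grassmann distance
$$\varepsilon=\|P-Q\|_F,\qquad P=\widehat U_k\widehat U_k^T,\qquad Q=\widetilde U_k\widetilde U_k^T .$$
With $d_{\min}=\min_i d_i$, Theorem 3.1 of [6] and the Davis–Kahan theorem [10], in the form of Yu, Wang and Samworth [11, Theorem 2], give respectively
$$\varepsilon\le\frac{2\sqrt n}{\delta_k\,d_{\min}}\qquad\text{and}\qquad \varepsilon\le\frac{2\sqrt{2k}}{\delta_k\,d_{\min}}.\tag{1}$$
The second is, up to its constant, the best earlier explicit estimate that we know.

To estimate $d_{\min}$, the following model is used in [6].

**Cone model.** The data are partitioned into clusters $C_1,\dots,C_k$ of sizes $n_j\ge\gamma n$. There are unit vectors $t_j$ and an angle $\theta<\pi/2$ such that $x_i^Tt_j\ge\cos\theta$ for all $i\in C_j$.

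The proof of [6, Theorem 3.2] arrives at $d_{\min}\ge\gamma n\cos^2\theta-1$, and [6, Corollary 3.1] deduces $\varepsilon=O(n^{-1/2})$. That proof bounds the angle between a point and its cluster centroid by $\theta$, whereas this angle can approach $2\theta$. For $\theta<\pi/4$, two points in one cluster have similarity at least $\cos2\theta$. Hence $d_{\min}\ge\gamma n\cos2\theta-1$, and (1) gives $O(1/n)$. For $\theta\ge\pi/4$, however, $d_{\min}$ can stay bounded. The bounds (1) then give no convergence, and the corollary can fail (Example 3.1).

## 3. Analysis

In this section we replace $d_{\min}$ by a quantity that measures the sizes of the clusters.

### 3.1. Insights

Our approach rests on the following observations.

- The error is controlled by $D^{-1}P$, which can be much smaller than $D^{-1}$. A point of low degree is harmless if the leading eigenvectors are small there.

- The number of points of low degree is limited by the *diversity*
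$$\kappa=\max_{p\ge0,\ p\ne0}\frac{(\mathbf 1^Tp)^2}{p^TKp}\ \ge 1. \tag{2}$$
This is the maximum diversity of $K$ in the sense of Leinster and Meckes [12]. In the cone model, $\kappa\le k/\cos^2\theta$ (Theorem 3.2). For any nonnegative data in $\mathbb R^d$ we have $\kappa\le d$, because $\|X^Tp\|_1\ge\mathbf 1^Tp$.

- The normalized indicator of a set of $m$ points has squared $\ell_1$ norm $m$. We therefore define the *effective size of the smallest cluster* by
$$N=\min\{\|u\|_1^2:\ u\in\operatorname{range}(P),\ \|u\|_2=1\}\ \in[1,n]. \tag{3}$$

- Since $\widetilde W$ is symmetric and similar to a stochastic matrix, its norm and its largest eigenvalue equal $1$. Also $A\succeq\widetilde W$, $A\succeq\lambda_kP$ and $A_{ii}=1/d_i$. Hence
$$\lambda_1\ge1,\qquad 1/d_i\le\lambda_1,\qquad P_{ii}\le1/(\lambda_kd_i). \tag{4}$$
A unit vector $u\in\operatorname{range}(P)$ satisfies $u_i^2\le P_{ii}$ and $1\le\|u\|_1\|u\|_\infty$. Thus $N\ge\lambda_kd_{\min}$. On the other hand, $N$ can be of order $n$ while $d_{\min}$ is bounded.

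### 3.2. Analysis

Fix any $\delta$ with $0<\delta\le\min(\delta_k,1)$, and write
$$a=\log(16/\delta)>2,\qquad E=\|D^{-1}P\|_F,\qquad T=\operatorname{tr}D^{-1}.$$
For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. We need three lemmas. The upper bound in the first is the residual form of the Davis–Kahan theorem [10].

**Lemma 3.1.** We have $\frac12\|D^{-1}P-PD^{-1}\|_F\le\varepsilon\le\sqrt2\,E/\delta_k$.

*Proof.* Let $u_1,\dots,u_k$ be the columns of $\widehat U_k$. Complete $\widetilde U_k$ to an orthonormal eigenbasis of $\widetilde W$ by vectors $v_j$, $j>k$, with eigenvalues $\mu_j$. Since $\widetilde W\preceq A$, we have $\mu_j\le\lambda_{k+1}$. The upper bound follows from
$$(\lambda_i-\mu_j)\,v_j^Tu_i=v_j^TD^{-1}u_i,\qquad \varepsilon^2=2\sum_{i\le k<j}(v_j^Tu_i)^2 .$$
Since $P$ commutes with $A$ and $Q$ commutes with $\widetilde W$,
$$D^{-1}P-PD^{-1}=(P-Q)\widetilde W-\widetilde W(P-Q).$$
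This gives the lower bound. □

The first inequality below is a special case of [12, Theorem 6.1]. We include its short proof.

**Lemma 3.2.** We have
$$\sum_i\frac1{d_i+1}\le\kappa,\qquad k\le\frac{2\kappa}\delta,\qquad T\le\kappa\lambda_1,\qquad \frac1{\lambda_1}\ge1-\frac\kappa N .$$

*Proof.* The Laplacian $D-W$ is positive semidefinite, so $K\preceq D+I$. Taking $p_i=1/(d_i+1)$ in (2) gives $(\mathbf 1^Tp)^2\le\kappa\,\mathbf 1^Tp$, which is the first inequality. By (4),
$$P_{ii}\le\min\Big(1,\frac1{\delta d_i}\Big)\le\frac{2}{\delta(d_i+1)},$$
and summing gives the second. The third follows from (2) with $p_i=1/d_i$, because $K\preceq\lambda_1D$.

For the last, let $u\ge0$ be a unit Perron eigenvector of $A$. It lies in $\operatorname{range}(P)$. The vector $f=D^{-1/2}u$ satisfies $Kf=\lambda_1Df$, and summing the coordinates gives $\sum_i f_i=(\lambda_1-1)\sum_i d_if_i$. By Cauchy–Schwarz and (2),
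$$(\lambda_1-1)N\le(\lambda_1-1)\Big(\sum_i d_if_i\Big)\Big(\sum_i f_i\Big)=\Big(\sum_i f_i\Big)^2\le\kappa f^TKf=\kappa\lambda_1 .\qquad\square$$

The next lemma is the main step. It concerns the nonnegative matrix $M=D^{-1}K=D^{-1/2}AD^{1/2}$. We remove the graph one weighted neighborhood at a time, in the spirit of the last-exit decomposition of a random walk and the greedy construction of an independent set. We then reach the real axis by a classical use of the maximum principle.

**Lemma 3.3.** Suppose that $\lambda_1\le2$. Let $H(z)=M(zI-M)^{-1}$ and $\tau=\lambda_k-\delta/2$. Then, with $c_0=4\cdot10^5$,
$$\max_{|z|=\tau}\|H(z)\|_\infty\le B:=\frac{24}{\delta}\Big(\frac{c_0\,a}{\delta^2}\Big)^{\kappa}.$$

*Proof.* By (4), the row sums $1+1/d_i$ of $M$ are at most $3$. In Steps 1 and 2, fix $z$ with $|z|\le2$ and $\eta=|\operatorname{Im}z|>0$.

*Step 1: removing one neighborhood.* For weights $w\in[0,1]^n$, define
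$$\Sigma_w=\sum_l\frac{w_l}{d_l}x_lx_l^T,\qquad G_w=(zI-\Sigma_w)^{-1},\qquad H_w=D^{-1}XG_wX^T .$$
Then $H_0=M/z$. Also $H_{\mathbf 1}=H(z)$, because $X^T(zI-M)=(zI-\Sigma_{\mathbf 1})X^T$. Since $\Sigma_w$ is real and symmetric, $\|G_w\|_2\le1/\eta$, and so
$$|(H_w)_{ij}|\le\frac1{\eta d_i}. \tag{5}$$
Let $0\le b\le w$. The identities $zG_w=I+\Sigma_wG_w$ and $G_w=G_{w-b}+G_w\Sigma_bG_{w-b}$ give
$$zH_w=M+M\operatorname{diag}(w)H_w, \tag{6}$$
$$H_w=H_{w-b}+H_w\operatorname{diag}(b)H_{w-b}. \tag{7}$$

Put $\rho(w)=\max(1,\|H_w\|_\infty)$, and suppose that $w\ne0$. Among the indices with $w_i>0$, choose a *pivot* $i$ for which the $i$th row of $H_w$ has the largest $\ell_1$ norm. Call this norm $r$. By (6),
$$\rho(w)\le\frac3{|z|}(1+r).$$
Set $b_j=\min(w_j,aK_{ij})$, so that $\sum_jb_j\le a(d_i+1)\le3ad_i$. Row $i$ of (7), together with (5), gives $r\le(1+3a/\eta)\rho(w-b)$. Since $\eta\le2<a$, we obtain
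$$\rho(w)\le\frac{15a}{|z|\eta}\,\rho(w-b). \tag{8}$$

*Step 2: counting the removals.* Start from $w=\mathbf 1$ and repeat $w\mapsto w-b$ until $w=0$. Each step sets the weight of its pivot to zero, so the process ends and the pivots $i_1,\dots,i_\nu$ are distinct. Just before step $s$, the weight of an index $j$ is
$$\max\Big(0,\ 1-a\sum_{l<s}K_{i_lj}\Big).$$
The pivot $i_s$ has positive weight at that time, so $\sum_{l<s}K_{i_li_s}<1/a$. Applying (2) to the indicator of the pivots gives $\nu^2\le\kappa(\nu+2\nu/a)$. Thus $\nu\le m:=\lfloor\kappa(1+2/a)\rfloor$. The factor in (8) exceeds $1$, and $\rho(0)\le3/|z|$. Therefore
$$\|H(z)\|_\infty\le\frac3{|z|}\Big(\frac{15a}{|z|\,|\operatorname{Im}z|}\Big)^m\qquad(|z|\le2,\ z\notin\mathbb R). \tag{9}$$

*Step 3: reaching the real axis.* Let $|z_0|=\tau$, and note that $\delta/2\le\tau\le2-\delta/2$. We claim that
$$\|H(z_0)\|_\infty\le\frac{24}\delta\Big(\frac{960a}{\delta^2}\Big)^m. \tag{10}$$
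If $|\operatorname{Im}z_0|\ge\delta/8$, this follows from (9).

Otherwise, let $x=\operatorname{Re}z_0$. The disc $|z-x|\le\delta/4$ lies in the annulus $\big||z|-\tau\big|\le3\delta/8$. This annulus contains no eigenvalue of $M$, and on it $\delta/8\le|z|\le2$. The polynomial
$$\psi(z)=1-16(z-x)^2/\delta^2$$
has modulus $8|\operatorname{Im}z|/\delta$ on the boundary of the disc. By (9), $\|\psi(z)^mH(z)\|_\infty$ is at most the right side of (10) on that boundary. By the maximum principle, the same holds inside. Since $\psi(z_0)\ge1$, (10) follows.

Finally, $(960a/\delta^2)^{2/a}=e^4(3.75a)^{2/a}\le410$ for $a\ge2$. Hence the right side of (10) is at most $B$. □

We can now prove the main result.

**Theorem 3.1.** There is an absolute constant $C$ such that the following hold.

(a) For every data set as in Section 2,
$$\|\widetilde U_k\widetilde U_k^T-\widehat U_k\widehat U_k^T\|_F\le\frac{\Gamma(\kappa,\delta)}{N},\qquad \Gamma(\kappa,\delta)=\frac1{\delta^2}\Big(\frac{C\log(16/\delta)}{\delta^2}\Big)^{\kappa}.$$

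(b) If in addition $1-\lambda_k\le\delta/(C\kappa a)$ and $N\ge C\kappa^2a/\delta$, then
$$\|\widetilde U_k\widetilde U_k^T-\widehat U_k\widehat U_k^T\|_F\le\frac{80\,\kappa}{\delta^2N}.$$

*Proof.* If $N<2\kappa$, Lemma 3.2 gives
$$\varepsilon\le\sqrt{2k}\le2\sqrt{\kappa/\delta}\le\frac{4\kappa^{3/2}}{\sqrt\delta\,N}.$$
For large $C$ this implies (a), and the hypothesis of (b) excludes this case. We may thus assume that $N\ge2\kappa$. Lemma 3.2 then gives $\lambda_1\le2$ and $T\le2\kappa$.

Let $\Pi=D^{-1/2}PD^{1/2}$. Diagonalizing $M$ and computing residues, we find
$$\frac1{2\pi \mathrm i}\oint_{|z|=\tau}z^{t-1}H(z)\,dz=\begin{cases}-\Pi,&t=0,\\ M^t(I-\Pi),&t=1,2,\dots\end{cases}$$
By Lemma 3.3,
$$\|\Pi\|_\infty\le B,\qquad\|M^t(I-\Pi)\|_\infty\le\tau^tB\quad(t\ge1). \tag{11}$$

For an integer $t\ge0$, let $s^{(t)}$ be the vector of absolute row sums of $M^t\Pi$. Fix $i$ and put $u=A^tPe_i\in\operatorname{range}(P)$. Then $\|u\|_2\ge\lambda_k^t\sqrt{P_{ii}}$ and $\|D^{1/2}u\|_1=\sqrt{d_i}\,s_i^{(t)}$. By (3) and two applications of Cauchy–Schwarz,
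$$N\|u\|_2^2\le\|u\|_1^2\le\|D^{1/2}u\|_1\,\|D^{-1/2}u\|_1\le\sqrt{d_i}\,s_i^{(t)}\sqrt T\,\|u\|_2 .$$
Since $E^2=\sum_iP_{ii}/d_i^2$, it follows that
$$\lambda_k^t\sqrt{P_{ii}}\le\frac{\sqrt{Td_i}}N\,s_i^{(t)},\qquad \lambda_k^tE\le\frac{\sqrt T}N\,\|D^{-1/2}s^{(t)}\|_2 . \tag{12}$$

(a) Take $t=0$ in (12) and use (11). This gives
$$\sqrt{P_{ii}}\le\frac{B\sqrt{2\kappa d_i}}{N},\qquad E\le\frac{TB}{N}\le\frac{2\kappa B}N. \tag{13}$$
Lemma 3.1 now proves (a) for any $C\ge68c_0$.

(b) Take $t=\lceil(4/\delta)\log B\rceil$. Then $t\le c_1\kappa a/\delta$ for an absolute constant $c_1$. If $C\ge16c_1$, the hypotheses give $t(1-\lambda_k)\le1/16$ and $N\ge16\kappa t$. By Bernoulli's inequality and Lemma 3.2, $\lambda_k^t\ge1/2$ and $\lambda_1^t\le2$. Since $\tau\le\lambda_1(1-\delta/4)$, we also have $\tau^tB\le2$.

From (11) and $M\mathbf 1=\mathbf 1+D^{-1}\mathbf 1$ we obtain, entrywise,
$$s^{(t)}\le M^t\mathbf 1+2\cdot\mathbf 1=3\cdot\mathbf 1+\sum_{j=0}^{t-1}M^jD^{-1}\mathbf 1 .$$
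Now $D^{-1/2}M^jD^{-1}\mathbf 1=D^{-1}A^jD^{-1/2}\mathbf 1$ and $\|D^{-1/2}\mathbf 1\|_2=\sqrt T$. Split $A^j=PA^j+(I-P)A^j$, and use (4) and $\lambda_{k+1}\le\lambda_1(1-\delta/2)$. For $j<t$ this gives
$$\|D^{-1}A^j\|_2\le E\lambda_1^j+\lambda_1^{j+1}(1-\delta/2)^j\le2E+2(1-\delta/2)^j .$$
Substituting into (12),
$$\frac E2\le\frac TN\Big(3+2tE+\frac4\delta\Big)\le\frac{14\kappa}{\delta N}+\frac E4 .$$
Hence $E\le56\kappa/(\delta N)$, and Lemma 3.1 proves (b). □

Next we estimate $\kappa$ and $N$ in the cone model. We use two measures of separation, either of which is sufficient.

The first is the smallest singular value $\sigma$ of $Y^T\widehat U_k$, where $Y$ has columns $\mathbf 1_{C_j}/\sqrt{n_j}$. It is positive exactly when the $k$ cluster means of the rows of $\widehat U_k$ are linearly independent.

The second involves no eigenvectors. It is
$$\Delta=1-2\phi-\lambda_{k+1},\qquad\text{where}\quad \phi=\max_j\frac{\sum_{i\in C_j,\ l\notin C_j}W_{il}}{\sum_{i\in C_j}d_i}$$
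is the largest conductance of a cluster.

**Theorem 3.2.** In the cone model, for any $\theta<\pi/2$:

(a) $\kappa\le k/\cos^2\theta$.

(b) $N\ge\sigma^2\gamma n$.

(c) If $\Delta>0$, then $\delta_k\ge\Delta$ and $N\ge\frac14\gamma\Delta\,(\gamma n\cos^2\theta-1)$.

*Proof.* (a) For $p\ge0$, drop the nonnegative terms between different clusters and project on the axes $t_j$:
$$p^TKp\ge\sum_j\Big\|\sum_{i\in C_j}p_ix_i\Big\|_2^2\ge\cos^2\theta\sum_j\Big(\sum_{i\in C_j}p_i\Big)^2\ge\frac{\cos^2\theta}k(\mathbf 1^Tp)^2 .$$

(b) A unit vector $u\in\operatorname{range}(P)$ satisfies
$$\|u\|_1\ge\sum_j|\mathbf 1_{C_j}^Tu|\ge\sqrt{\gamma n}\,\|Y^Tu\|_2\ge\sigma\sqrt{\gamma n}.$$

(c) Let $\mathcal H$ be the $k$-dimensional space of vectors $h=D^{1/2}f$ with $f$ constant on each cluster. Put $S=A-\lambda_{k+1}I$. For $h\in\mathcal H$,
$$h^T(I-\widetilde W)h=\tfrac12\sum_{i,l}W_{il}(f_i-f_l)^2\le2\phi\|h\|_2^2 .$$
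Since $A\succeq\widetilde W$, this gives $h^TSh\ge\Delta\|h\|_2^2$. By the Courant–Fischer theorem, $\delta_k\ge\Delta$.

Let $V=\min_j\sum_{i\in C_j}d_i$, so that $\|f\|_\infty\le\|h\|_2/\sqrt V$. As in (a), $\sum_{i\in C_j}d_i\ge n_j(n_j\cos^2\theta-1)$. It therefore suffices to show that $N\ge\Delta V/(4n)$. Since $N\ge1$ and $n\ge2$, we may assume that $V>8/\Delta$.

Suppose that $d_i\le1/2$ for some $i$. Because $\lambda_{k+1}<1$, we have $S_{ii}\ge1/(2d_i)$ and
$$|(Sh)_i|\le\frac{(2d_i+1)\|f\|_\infty}{\sqrt{d_i}}\le\frac{2\|h\|_2}{\sqrt{Vd_i}} .$$
For every nonzero pair $(h,s)\in\mathcal H\times\mathbb R$ it follows that
$$(h+se_i)^TS(h+se_i)\ge\Delta\|h\|_2^2-\frac{4|s|\,\|h\|_2}{\sqrt{Vd_i}}+\frac{s^2}{2d_i}>0 .$$
This is impossible, since $S$ has only $k$ positive eigenvalues.

Thus all degrees exceed $1/2$, so $\lambda_1\le3$ and $S\preceq3P$. Consequently $\|Ph\|_2^2\ge\Delta\|h\|_2^2/3$ on $\mathcal H$. By a dimension count, each unit $u\in\operatorname{range}(P)$ equals $Ph$ for some $h\in\mathcal H$ with $\|h\|_2^2\le3/\Delta$. Using $d_i\le n$, we conclude that
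$$1=u^Th\le\|u\|_1\|h\|_\infty\le\|u\|_1\sqrt{3n/(\Delta V)} .\qquad\square$$

Theorems 3.1 and 3.2 together give the rate $1/n$ for cones of every angle.

**Corollary 3.1.** In the cone model, put $\kappa_0=k/\cos^2\theta$. If $\sigma>0$, then
$$\varepsilon\le\frac{\Gamma(\kappa_0,\delta)}{\sigma^2\gamma n}.$$
If $\Delta>0$ and $\gamma n\cos^2\theta>1$, then
$$\varepsilon\le\frac{4\,\Gamma(\kappa_0,\Delta)}{\gamma\Delta\,(\gamma n\cos^2\theta-1)} .$$

The same estimates control each embedded point separately, with no model assumption.

**Corollary 3.2.** There is a constant $\Gamma'$, depending only on $\kappa$ and $\delta$, with the following property. If $N\ge\Gamma'$, then for some orthogonal $k\times k$ matrix $O$ and all $i$,
$$\|e_i^T(\widetilde U_k-\widehat U_kO)\|_2\le\Gamma'\,\frac{\sqrt{d_i}}N\Big(\frac1{d_i}+\frac1N\Big).$$

*Proof.* Write $\widetilde W\widetilde U_k=\widetilde U_k\widetilde\Lambda$ and $Z=(I-P)\widetilde U_k$, so that $\|Z\|_2\le\varepsilon$. For large $N$, Courant–Fischer and (13) give $\widetilde\Lambda\succeq(\lambda_k-E)I\succeq(\delta/2)I$. We have
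$$Z\widetilde\Lambda+D^{-1}Z=AZ-D^{-1}P\widetilde U_k+PD^{-1}\widetilde U_k .$$
Since $\|e_i^TA\|_2^2\le\lambda_1A_{ii}\le2/d_i$, row $i$ of this identity yields
$$\tfrac\delta2\|e_i^TZ\|_2\le\sqrt{2/d_i}\;\varepsilon+\sqrt{P_{ii}}\,(1/d_i+E).$$
Let $O$ be an orthogonal polar factor of $\widehat U_k^T\widetilde U_k$. The singular values of $\widehat U_k^T\widetilde U_k$ are the cosines of the principal angles, so $\|\widehat U_k^T\widetilde U_k-O\|_2\le\varepsilon$. Now write
$$\widetilde U_k-\widehat U_kO=Z+\widehat U_k(\widehat U_k^T\widetilde U_k-O)$$
and apply (13) and Theorem 3.1(a). □

### 3.3. Sharpness

We now show that the rate $1/N$, the leading exponent $2\kappa$ in Theorem 3.1(a), and the factor $\kappa$ in Theorem 3.1(b) cannot be improved.

**Theorem 3.3.**

(a) Let $\kappa_0\ge3$ be an integer and let $0<\delta\le1/4$. There are nonnegative data sets of arbitrarily large size $n$ with $k=2$, $\kappa\le\kappa_0$, $\delta_2\ge\delta$, $N\ge n/3$ and $d_{\min}\le5/\delta$, for which
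$$\varepsilon\ge\frac{\sqrt\delta}{15N}\Big(\frac1{3\delta}\Big)^{2\kappa_0-4}.$$

(b) Let $\kappa_0\ge4$. There is a sequence of nonnegative data sets with $k=1$, $\kappa\to\kappa_0$ and $N\to\infty$ that satisfy the hypotheses of Theorem 3.1(b) with $\delta=1/2$, and for which $\varepsilon\ge\kappa/(10N)$.

*Proof.* (a) Put $L=2\kappa_0-4$, $R=\lceil8/\delta\rceil$ and $q=(1-2\delta)/(1+2\delta)$. With distinct coordinate vectors $\xi_{-2},\dots,\xi_L$, define
$$y_+=\sqrt q\,\xi_{-1}+\sqrt{1-q}\,\xi_0,\qquad y_-=\sqrt q\,\xi_{-1}+\sqrt{1-q}\,\xi_{-2},\qquad y_r=\frac{\xi_{r-1}+\xi_r}{\sqrt2}\quad(1\le r\le L).$$
The data consist of two large groups, with $m$ copies each of $y_+$ and $y_-$, and a *chain* with $m_r=R^{L-r}$ copies of each $y_r$. We let $m\to\infty$.

*Diversity.* If $p\ge0$ has mass $\alpha$ on the large groups and mass $\beta$ on the chain, then
$$p^TKp\ge\frac{1+q}2\alpha^2+\frac2{L+1}\beta^2 .$$
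By Cauchy–Schwarz, $\kappa\le\frac2{1+q}+\frac{L+1}2\le\kappa_0$.

*Spectrum.* The degrees are $(1+q)m+O(1)$ in the large groups and $m\sqrt{(1-q)/2}+O(1)$ in group $1$. In group $r\ge2$ they lie between $Rm_r/2$ and $(1+1/R)^2Rm_r/2$. The single point of group $L$ has degree $R/2\le5/\delta$.

The range of $A$ lies in the span of the group indicators. In the basis of normalized indicators, $A$ converges to a block diagonal matrix with three blocks:

- The block of the large groups has eigenvalues $1$ and $(1-q)/(1+q)=2\delta$.
- The block of group $1$ is zero.
- The remaining block is tridiagonal and nonnegative, with diagonal entries at most $2/R$ and other entries at most $1/R$. Its norm is at most $4/R\le\delta/2$.

Hence $\lambda_2\to2\delta$, and $\delta_2\ge\delta$ for large $m$. Moreover, $\operatorname{range}(P)$ approaches the span of the indicators of the large groups. As in Theorem 3.2(b), $N\ge(1-o(1))m\ge n/3$.

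*Growth along the chain.* Let $u$ be a unit eigenvector for $\lambda_2$. The vector $f=D^{-1/2}u$ satisfies $Mf=\lambda_2f$. Denote its values at $y_+$ and $y_r$ by $f_{(0)}$ and $f_{(r)}$. After a choice of sign, for large $m$,
$$f_{(0)}=\frac{1+o(1)}{m\sqrt{2(1+q)}}\ge\frac1n .$$
The principal submatrix $M_0$ of $M$ on the chain has spectral radius at most $\delta/2+o(1)<\lambda_2$. By its Neumann series, $(\lambda_2I-M_0)^{-1}$ is nonnegative. The chain is orthogonal to $y_-$, so $f\ge0$ on the chain.

For large $m$, each row of $M$ in group $r\ge1$ puts total weight at least $0.9$ on group $r-1$, where group $0$ consists of the copies of $y_+$. Thus $\lambda_2f_{(r)}\ge0.9f_{(r-1)}$. Once $\lambda_2\le2.7\delta$, this gives $f_{(L)}\ge(3\delta)^{-L}/n$.

*The error.* Let $i$ be the point of group $L$. By Lemma 3.1,
$$2\varepsilon\ge e_i^T(D^{-1}P-PD^{-1})u\ge\frac{f_{(L)}}{\sqrt{d_i}}-\sqrt{P_{ii}}\,E .$$
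The last term is $O(n^{-2})$ by (13). Therefore $\varepsilon\ge\sqrt\delta\,(3\delta)^{-L}/(5n)$ for large $m$, and $n\le3N$ gives the claim.

(b) Let $n$ be even and put $\beta=\kappa_0^{-1/2}$. Take $x_i=\beta_i\xi_0+\sqrt{1-\beta_i^2}\,\xi_i$, with $\beta_i=\beta$ for the first half of the points and $\beta_i=2\beta$ for the second half. All similarities are at least $\beta^2$, so $\kappa\le\kappa_0$. Taking $p$ uniform on the first half shows that $\kappa\to\kappa_0$.

Here $d_i=(1+o(1))\,3\beta\beta_in/2$. Moreover, $A$ is the sum of $vv^T$, where $v_i=\beta_i/\sqrt{d_i}$, and a diagonal matrix of norm $O(1/n)$. So $\delta_1\to1$, and the top eigenvector is constant on each half, with squared masses tending to $1/3$ and $2/3$. Hence
$$\frac Nn\to\frac{(1+\sqrt2)^2}{6}>0.97,\qquad \|D^{-1}P-PD^{-1}\|_F=(1+o(1))\frac{2\kappa_0}{9n}.$$
Since $\lambda_1\ge1$, the hypotheses of Theorem 3.1(b) hold for large $n$. Lemma 3.1 gives the lower bound. □

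Finally, some separation hypothesis is necessary in Corollary 3.1 as soon as $\theta\ge\pi/4$.

**Example 3.1.** Take nonnegative unit vectors $y,y',v,v'$ with $y^Ty'=v^Tv'=1/2$, the first two being orthogonal to the last two. Let $C_1$ consist of $m$ copies of $y$ and two copies of $v$. Let $C_2$ consist of $m$ copies of $y'$ and one copy of $v'$. The cone model holds with $k=2$, $\gamma=1/3$ and $\theta=\pi/4$.

The matrix $A$ has two blocks. The nonzero eigenvalues of the large block tend to $1$ and $1/3$. The $3\times3$ block has degrees $3/2,3/2,1$ and nonzero eigenvalues $(7\pm\sqrt{13})/6$. Hence $\delta_2\to(\sqrt{13}-1)/6>0$.

On the small block, $P$ is the projector onto a fixed positive vector, and it does not commute with $D^{-1}$. By Lemma 3.1, $\varepsilon$ stays bounded away from zero as $m\to\infty$. Here $N\le3$, in agreement with Theorem 3.1.

## 4. Discussions

Theorem 3.1 relates the error to three quantities:

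- $N$, the effective size of the smallest cluster, sets the rate. The proof of Theorem 3.2(b) applies to any partition into $k$ sets, so a lower bound on $N$ can be computed from the output of the algorithm.
- $\delta$, the eigengap, enters the worst-case constant as a power. For a fixed integer bound $\kappa\ge3$ on the diversity, the exponent of $1/\delta$ lies between $2\kappa-9/2$ and $2\kappa+2+o(1)$ as $\delta\to0$.
- $\kappa$, the diversity, enters exponentially in general and linearly in the regime of Theorem 3.1(b). Both dependences are necessary.

Since $N\ge\delta\,d_{\min}$, Theorem 3.1 recovers the order of the Davis–Kahan bound in (1) for fixed $\kappa$ and $\delta$. It can be better by a factor of order $n$. On the data of Theorem 3.3(a), the two bounds in (1) have orders $\sqrt n$ and $1$, while our bound and the true error both have order $1/n$. Shifting $D^{-1}$ by a multiple of the identity, as in [6], does not change this comparison with the Davis–Kahan bound, because $1/d_{\min}-1/\max_id_i$ does not tend to zero.

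Theorem 3.1 uses only that $K$ is positive semidefinite and nonnegative with unit diagonal. It therefore applies equally to Gaussian similarity matrices.

We have not optimized the absolute constants, and the additive term in the exponent of $1/\delta$ remains undetermined. When all degrees are large, (1) may be numerically smaller than our bound, especially if $\kappa$ is large.

## 5. Conclusion

For a given eigengap and diversity, the scalable algorithm approximates the NJW eigenspace with an error at most a constant times the reciprocal of the effective size of the smallest cluster, and this rate is optimal. No lower bound on the individual degrees has to be assumed. For separated clusters in the cone model, the error is $O(1/n)$ at every angle below $\pi/2$.
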